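\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assum}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\KL}{K{\L}}

\title{A Short Proof of the Convergence Rates of\\ Cubic Regularization under the \KL{} Property}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhou, Wang and Liang gave the rate at which the cubic-regularized Newton method (CR) approaches second-order stationarity, for every parameter $\theta\in(0,1]$ of the Kurdyka-{\L}ojasiewicz (\KL) property. Their proof passes through a finite-length theorem, rates for the iterates, an error bound obtained from a gradient flow, and a step estimate of Yue, Zhou and So. We give a short, self-contained proof that needs none of these. It rests on one observation: a CR step is at most twice as long as the shortest move that decreases the objective by as much. This reduces the theorem to a single scalar recursion. The same recursion gives the rates for the iterates and the function values, and raises their super-linear order from $\frac{2}{3(1-\theta)}$ to $\frac{2\theta}{1-\theta}$.
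\end{abstract}

\section{Introduction}
Consider the problem
\begin{equation*}
\min_{x\in\R^d} f(x), \tag{P}
\end{equation*}
where $f$ is smooth and possibly nonconvex. Since a point with zero gradient may be a strict saddle, one looks for a \emph{second-order stationary} point, where $\nabla f=0$ and $\nabla^2 f\succeq 0$. The CR algorithm \cite{NP} approaches such points by iterating
\begin{equation*}
x_{k+1}\in\operatorname*{argmin}_{y\in\R^d}\ \langle\nabla f(x_k),y-x_k\rangle+\frac12(y-x_k)^\top\nabla^2 f(x_k)(y-x_k)+\frac M6\|y-x_k\|^3. \tag{CR}
\end{equation*}

The main theorem of Zhou, Wang and Liang \cite[Theorem 1]{ZWL} says how fast this happens when $f$ has the \KL{} property. Depending on the parameter $\theta$, the convergence is finite, super-linear of order $\frac{2\theta}{1-\theta}$, linear, or sub-linear. The super-linear order is the delicate part. The usual \KL{} argument combines sufficient decrease with a bound on the gradient, and it gives only the smaller order $\frac{2}{3(1-\theta)}$. For this reason \cite{ZWL} uses two separate arguments. For $\theta\le\frac13$, it proves that the trajectory has finite length and then estimates the tails of that length. For $\frac13<\theta<1$, it derives an error bound from the gradient flow and combines it with \cite[Lemma 1]{YZS}. In this paper, one elementary argument replaces both.

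\subsection{Our Contributions}
\textbf{A short proof of the main theorem:}
We show that $f>f(x_{k+1})$ on the open ball about $x_k$ of radius $\frac12\|x_{k+1}-x_k\|$ (Lemma~\ref{lem:step}). Applying the \KL{} inequality inside this ball, and not only at the iterates, gives
\[
\|x_{k+1}-x_k\|\le 2(u_k-u_{k+1}),
\]
where $u_k$ is a constant multiple of $(f(x_k)-\lim_j f(x_j))^\theta$ (Lemma~\ref{lem:KL}). All the rates follow from this inequality. The proof uses only Taylor's formula and compactness.

\textbf{Variable distance and function value:}
The inequality above telescopes. Hence finite length and the rates for the iterates, which are ingredients of the proof in \cite{ZWL}, become immediate consequences, with a better super-linear order (Theorem~\ref{thm:other}).

\subsection{Related Work}
\textbf{Cubic regularization:}
The decrease and stationarity estimates for one CR step are due to Nesterov and Polyak \cite{NP}. Yue, Zhou and So \cite{YZS} bounded the step by a multiple of the distance to the second-order stationary set, and deduced quadratic convergence under an error bound. Lemma~\ref{lem:step} plays the role of their estimate, with a sublevel set as the target. Rebjock and Boumal \cite{RB} proved quadratic convergence near local minima for $\theta=\frac12$, allowing inexact steps.

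\textbf{\KL{} frameworks for higher-order methods:}
Qian and Pan \cite{QP} developed the usual argument in an abstract setting. For CR it yields the order $\frac{2}{3(1-\theta)}$, in our notation. Li, Mordukhovich and Zhu \cite[Remark 5.3 and Section 7]{LMZ} reach the larger order through generalized metric subregularity, under an additional strict saddle property.

\textbf{\KL{} property and sublevel sets:}
The closest idea to ours is that of Bolte, Daniilidis, Ley and Mazet \cite[Corollary 4 and Section 3.4]{BDLM}. They showed that the \KL{} inequality controls the distance between sublevel sets, and applied this to the proximal algorithm, whose steps are projections onto such sets. What we add is that a CR step is as short as such a projection, up to a factor of $2$. The penalization in the proof of Lemma~\ref{lem:KL} is the finite-dimensional form of the Ekeland argument behind Ioffe's basic lemma \cite{Ioffe}; see also \cite[Lemma 2.5]{DIL}. Recursions for the values $u_k$ were used for first-order methods in \cite{BNPS}, and the scalar recursion we arrive at is of the type studied in \cite{AB}.

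\section{Preliminaries on the \KL{} Property and the CR Step}
We work under the hypotheses of \cite{ZWL}.

\begin{assum}\label{assum}
The function $f:\R^d\to\R$ is $C^2$, is bounded below, and has compact sublevel sets. Its Hessian is $L$-Lipschitz on a compact set $\mathcal C$.
\end{assum}

The choice of $\mathcal C$ and $M$ is left implicit in \cite{ZWL}, which takes its one-step estimates from \cite{NP,YZS}. As in the setting of those estimates, we take $\mathcal C$ to be convex and to contain the iterates and the set $\{f\le f(x_0)\}$, and we take $M\ge L$. A remark after the proofs covers any smaller $M>0$ whose steps pass the usual acceptance test.

\begin{definition}[\KL{} property, \cite{BST,ZWL}]\label{def:KL}
The function $f$ has the \KL{} property with parameter $\theta\in(0,1]$ if, for each compact set $S$ on which $f$ has a constant value $f_S$, there are $c,\varepsilon,\lambda>0$ such that
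\begin{equation}\label{eq:KL}
(f(x)-f_S)^{1-\theta}\le c\,\|\nabla f(x)\|
\end{equation}
whenever $\dist_S(x)<\varepsilon$ and $f_S<f(x)<f_S+\lambda$.
\end{definition}

\textbf{Notation:} The length of the $k$-th step is $s_k:=\|x_{k+1}-x_k\|$, and $B_k:=\{y:\|y-x_k\|<s_k/2\}$. Following \cite{NP}, we measure second-order stationarity by
\[
\mu(x):=\max\Big\{\sqrt{\tfrac{2}{L+M}\|\nabla f(x)\|},\ -\tfrac{2}{2L+M}\lambda_{\min}(\nabla^2 f(x))\Big\}.
\]

The following lemma describes one step of CR. Parts (a) and (b) are from \cite{NP}. Part (c) is the observation that shortens the analysis, and it comes from the same computation as (b).

\begin{lemma}\label{lem:step}
Under Assumption~\ref{assum}, every step of CR satisfies:
\begin{itemize}
\item[(a)] $\mu(x_{k+1})\le s_k$;
\item[(b)] $f(x_k)-f(x_{k+1})\ge\frac{M}{12}s_k^3$;
\item[(c)] $f(y)>f(x_{k+1})$ for all $y\in B_k$.
\end{itemize}
\end{lemma}

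\section{Rate of Convergence of CR to Second-order Stationarity}\label{sec:main}
By Lemma~\ref{lem:step}(b) and Assumption~\ref{assum}, the values $f(x_k)$ decrease to a finite limit $\bar f$, the steps $s_k$ tend to $0$, and the iterates are bounded. So the set $S$ of their limit points is nonempty and compact, $f=\bar f$ on $S$, and $\dist_S(x_k)\to0$. We use Definition~\ref{def:KL} for this set only. With its constants $c,\varepsilon,\lambda$, put
\[
\psi(x):=\frac c\theta\,(f(x)-\bar f)^\theta\quad\text{on }\{f\ge\bar f\},
\qquad u_k:=\psi(x_k).
\]
Then $u_k\downarrow0$, and inequality \eqref{eq:KL} says exactly that $\|\nabla\psi(x)\|\ge1$.

A function with slope at least $1$ on a ball must drop from its central value by at least the radius. By Lemma~\ref{lem:step}(c), $\psi$ drops by at most $u_k-u_{k+1}$ on $B_k$. This is the content of the next lemma.

\begin{lemma}\label{lem:KL}
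Under Assumption~\ref{assum} and the \KL{} property, $s_k\le2(u_k-u_{k+1})$ for all large $k$.
\end{lemma}

The two lemmas lead directly to the main theorem.

\begin{thm}[{\cite[Theorem 1]{ZWL}}]\label{thm:main}
Suppose that $f$ satisfies Assumption~\ref{assum} and has the \KL{} property with parameter $\theta\in(0,1]$. There are $C,\gamma>0$ and $k_0\in\mathbb N$ such that the CR iterates satisfy the following for all $k\ge k_0$ ($k>k_0$ in item 4).
\begin{enumerate}
\item If $\theta=1$, then $\mu(x_k)=0$.
\item If $\theta\in(\frac13,1)$, then $\mu(x_k)\le C\exp\big(-(\frac{2\theta}{1-\theta})^{k-k_0}\big)$.
\item If $\theta=\frac13$, then $\mu(x_k)\le C\exp(-\gamma(k-k_0))$.
\item If $\theta\in(0,\frac13)$, then $\mu(x_k)\le C(k-k_0)^{-\frac{2\theta}{1-3\theta}}$.
\end{enumerate}
\end{thm}

The linear rate is written $\Theta(\exp(-(k-k_0)))$ in \cite{ZWL}, where the proofs use this expression for a geometric rate with an unspecified ratio. Item 3 makes the ratio explicit, and $\gamma$ cannot be omitted. For example, $f(x)=|x|^3/6$ on $\R$ has $\theta=\frac13$. With $M=L=1$ one finds $x_{k+1}=(2-\sqrt2)x_k$ and $\mu(x_k)=|x_k|/\sqrt2$, while $2-\sqrt2>1/e$.

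\section{Further Convergence Results for CR}
\subsection{Rates for the Variable Distance and the Function Value}
Let $\Omega$ be the set of second-order stationary points of $f$. Summing the inequality of Lemma~\ref{lem:KL} gives the next result.

\begin{thm}\label{thm:other}
Under the hypotheses of Theorem~\ref{thm:main}, $\sum_k s_k<\infty$ and $x_k$ converges to a point $\bar x\in\Omega$. Moreover, items 1--4 remain true when $\mu(x_k)$ is replaced by any of
\[
\|x_k-\bar x\|,\qquad \dist_\Omega(x_k),\qquad (f(x_k)-\bar f)^\theta .
\]
\end{thm}

This contains Theorems 2--4, Corollary 1 and Proposition 2 of \cite{ZWL}. Table~\ref{tab} compares the super-linear orders. At $\theta=\frac12$, the order for the iterates and the values rises from $\frac43$ to $2$.

\begin{table}[ht]
\centering
\caption{The order $p$ in the bound $C\exp(-p^{k-k_0})$, for $\theta\in(\frac13,1)$.}\label{tab}
\medskip
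\begin{tabular}{ccc}
\toprule
measure & \cite{ZWL} & this paper\\
\midrule
$\mu(x_k)$ and $\dist_\Omega(x_k)$ & $\frac{2\theta}{1-\theta}$ & $\frac{2\theta}{1-\theta}$\\[4pt]
$\|x_k-\bar x\|$ and $f(x_k)-\bar f$ & $\frac{2}{3(1-\theta)}$ & $\frac{2\theta}{1-\theta}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Comparison with the \KL{} Error Bound}
The proof in \cite{ZWL} relies on the error bound $\dist_\Omega(x)\le\kappa\|\nabla f(x)\|^{\theta/(1-\theta)}$. Its statement \cite[Proposition 1]{ZWL} presupposes that $f$ has a single value on $\Omega$, which Theorem~\ref{thm:main} does not assume. In general the bound can fail even locally.

To see this, let $f(a,b,z)=z^2-a^2b^2$ near the origin. Adding $\max\{a^2+b^2+z^2-1,0\}^3$ makes the sublevel sets compact. Near the origin $f\le z^2\le\frac14\|\nabla f\|^2$, so \eqref{eq:KL} holds for $S=\{0\}$ with $\theta=\frac12$. The nearby critical points are $(a,0,0)$ and $(0,b,0)$, and all but the origin are strict saddles. At $(a,0,z)$, with $a,z$ small and nonzero, we therefore have
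\[
f=z^2>0,\qquad \|\nabla f\|=2|z|,\qquad \dist_\Omega\ge|a|.
\]
Letting $z\to0$ rules out an error bound with any positive exponent. Our proof is unaffected, because it never compares a step with the distance to $\Omega$.

\section{Conclusion}
Up to a factor of $2$, a CR step is a shortest move to the sublevel set that it reaches. Under the \KL{} property, this fact reduces the rates for stationarity, iterates and function values to one scalar recursion. Our argument concerns exact CR. We make no claim about the inexact variants in \cite[Corollary 2]{ZWL}, and it would be useful to know which inexactness criteria preserve Lemma~\ref{lem:step}(c).

\clearpage
\appendix
\begin{center}\Large\textbf{Supplementary Materials}\end{center}

\section*{Proof of Lemma~\ref{lem:step}}
Write $g=\nabla f(x_k)$, $H=\nabla^2 f(x_k)$, $h=x_{k+1}-x_k$, $s=\|h\|$ and $q(v)=\langle g,v\rangle+\frac12v^\top Hv$. As a global minimizer of $q+\frac M6\|\cdot\|^3$, the step $h$ satisfies the standard conditions \cite[Theorem 3.1]{CGT}\footnote{For completeness, here is the proof. The equation says that the gradient of the model vanishes at $h$. If $s=0$, then $P$ is the Hessian of the model at its minimizer, so $P\succeq0$. If $s>0$, then $0\le q(v)-q(h)=\frac12(v-h)^\top P(v-h)$ whenever $\|v\|=s$. Every vector not orthogonal to $h$ is a multiple of such a $v-h$, so $P\succeq0$ by continuity.}
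\begin{equation}\label{eq:opt}
g+Ph=0,\qquad P:=H+\tfrac{Ms}{2}I\succeq0 .
\end{equation}
Since the Hessian is $L$-Lipschitz on $\mathcal C$, these give
\[
\|\nabla f(x_{k+1})\|\le\|g+Hh\|+\tfrac L2s^2=\tfrac{L+M}{2}s^2,
\qquad
\nabla^2 f(x_{k+1})\succeq H-LsI\succeq-\tfrac{2L+M}{2}sI ,
\]
which is (a).

By \eqref{eq:opt}, the quadratic $q+\frac{Ms}{4}\|\cdot\|^2$ is convex and is minimized at $h$. Also, Taylor's formula and $L\le M$ give $|f(y)-f(x_k)-q(y-x_k)|\le\frac M6\|y-x_k\|^3$ on $\mathcal C$. Hence, for $y\in\mathcal C$ and $t=\|y-x_k\|$,
\begin{align}
f(y)-f(x_{k+1})&\ge q(y-x_k)-q(h)-\tfrac M6(s^3+t^3)\notag\\
&\ge\tfrac{Ms}{4}(s^2-t^2)-\tfrac M6(s^3+t^3)
=\tfrac{M}{12}(s+t)^2(s-2t).\label{eq:key}
\end{align}
Taking $y=x_k$ gives (b). Taking $t<s/2$ gives (c) for $y\in\mathcal C$. If $y\notin\mathcal C$, then $f(y)>f(x_0)\ge f(x_{k+1})$, so (c) holds in that case too. \qed

\section*{Proof of Lemma~\ref{lem:KL}}
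The open set $U=\{x:\dist_S(x)<\varepsilon,\ f(x)<\bar f+\lambda\}$ contains the compact set $S$. Since $\dist_S(x_k)\to0$ and $s_k\to0$, it contains $x_k$ and $B_k$ for all large $k$. Suppose that the lemma fails for such a $k$. Then $s_k>0$, and there is $\tau\in(0,1)$ with
\[
u_{k+1}+\tau s_k/2>u_k .
\]
By Lemma~\ref{lem:step}(c), $\psi$ is defined and at least $u_{k+1}$ on the closure of $B_k$. Let $z$ minimize the continuous function $\psi+\tau\|\cdot-x_k\|$ over this closed ball. This function equals $u_k$ at the center and exceeds $u_k$ on the boundary, so $z\in B_k$.

Thus $z\in U$ and $f(z)>f(x_{k+1})\ge\bar f$. So $\psi$ is differentiable at $z$, and $\|\nabla\psi(z)\|\ge1$ by \eqref{eq:KL}. On the other hand, minimality and the triangle inequality give $\psi(y)\ge\psi(z)-\tau\|y-z\|$ for all $y\in B_k$. Hence $\|\nabla\psi(z)\|\le\tau<1$, a contradiction. \qed

\section*{Proof of Theorem~\ref{thm:main}}
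Choose $k_1$ so that Lemma~\ref{lem:KL} applies and $x_k\in U$ for all $k\ge k_1$. We enlarge $k_1$ below when needed, and set $k_0=k_1+1$. The two lemmas give
\[
\mu(x_k)\le s_{k-1}\le2u_{k-1}\qquad(k\ge k_0),
\]
so it is enough to prove the four bounds for $u_k$, with $k_1$ in place of $k_0$.

\medskip\noindent\textbf{Case 1: $\theta=1$.}
If $u_k>0$ and $k\ge k_1$, then $\|\nabla f(x_k)\|\ge1/c$ by \eqref{eq:KL}. But $\mu(x_k)\to0$, so $u_k=0$ for all large $k$.

\medskip
Now let $\theta<1$ and $p=\frac{2\theta}{1-\theta}$. We may assume that all $u_k$ are positive, since otherwise they vanish from some index on. By \eqref{eq:KL} and the two lemmas,
\[
(f(x_{k+1})-\bar f)^{1-\theta}\le c\|\nabla f(x_{k+1})\|\le \tfrac{c(L+M)}{2}s_k^2\le2c(L+M)(u_k-u_{k+1})^2 .
\]
Raising this to the power $p/2$ gives, for a constant $A>0$,
\begin{equation}\label{eq:rec}
u_{k+1}\le A\,(u_k-u_{k+1})^p\qquad(k\ge k_1).
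\end{equation}

\noindent\textbf{Case 2: $\theta\in(\frac13,1)$.}
Here $p>1$, and \eqref{eq:rec} shows that $v_k=A^{1/(p-1)}u_k$ satisfies $v_{k+1}\le v_k^p$. Enlarge $k_1$ so that $v_{k_1}\le1/e$. Then $v_k\le\exp(-p^{k-k_1})$.

\medskip\noindent\textbf{Case 3: $\theta=\frac13$.}
Here $p=1$, and \eqref{eq:rec} reads $u_{k+1}\le\frac{A}{1+A}u_k$. Take $\gamma=\log(1+1/A)$.

\medskip\noindent\textbf{Case 4: $\theta\in(0,\frac13)$.}
Put $\alpha=\frac1p-1=\frac{1-3\theta}{2\theta}>0$, $a=A^{-1/p}$ and $t_k=u_{k+1}^\alpha$. Then \eqref{eq:rec} reads $u_k\ge u_{k+1}(1+at_k)$. Since $t_k\to0$,
\[
u_{k+1}^{-\alpha}-u_k^{-\alpha}\ge\frac{1-(1+at_k)^{-\alpha}}{t_k}\longrightarrow a\alpha .
\]
Enlarge $k_1$ so that these increments are at least $a\alpha/2$ for $k\ge k_1$. Summing them gives $u_k\le\big(\frac{a\alpha}{2}(k-k_1)\big)^{-1/\alpha}$ for $k>k_1$. \qed

\section*{Proof of Theorem~\ref{thm:other}}
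By Lemma~\ref{lem:KL}, $\sum_{j\ge k}s_j\le2u_k$ for $k\ge k_1$. So $x_k$ converges to some $\bar x$, and $\mu(\bar x)=0$ by continuity. For $k\ge k_1$ we then have
\[
\dist_\Omega(x_k)\le\|x_k-\bar x\|\le2u_k,\qquad (f(x_k)-\bar f)^\theta=\tfrac\theta c\,u_k .
\]
Since $u_k\le u_{k-1}$, the bounds just proved apply to all three quantities. \qed

\bigskip\noindent\textbf{Remark (smaller $M$).}
Suppose that $0<M<L$ and that every step passes the acceptance test of \cite{NP,YZS}, namely $f(x_{k+1})\le f(x_k)+q(h)+\frac M6s^3$. Use this test in place of Taylor's formula at $x_{k+1}$. The lower bound in \eqref{eq:key} becomes $\frac M{12}s^3-\frac M4st^2-\frac L6t^3$, which is positive for $0\le t<\frac{M}{2L}s$. The proofs then apply with $B_k$ of radius $\frac{M}{2L}s_k$, and with $2L/M$ in place of the factor $2$ in Lemma~\ref{lem:KL}. Both theorems are unchanged.

\end{document}
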